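\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\bS}{\mathbb S}
\newcommand{\bG}{\mathbb G}
\newcommand{\bX}{\mathbb X}
\newcommand{\bB}{\mathbb B}
\newcommand{\sH}{\mathsf H}
\newcommand{\sT}{\mathsf T}
\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\si}{\sigma}
\newcommand{\Si}{\Sigma}
\newcommand{\la}{\lambda}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\op}{\mathrm{op}}
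\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Pathwise Continuous-Time Approximations for\\ Stochastic Gradient Descent without Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent without replacement (SGDo) passes over one sample many times, so the usual diffusion approximations do not apply to it. \citet{perko25a} proposed, heuristically and for additive noise, to model it by an equation driven by an \emph{epoched Brownian motion}. We prove that such an equation approximates SGDo path by path, and we determine the worst-case error up to logarithms. With learning rate $h$ and $J$ arbitrary orders of the data the error is $h\sqrt J$, and independent reshuffles cost only further logarithms. The result covers non-convex objectives on bounded time intervals and locally strongly convex objectives for all time. The noise may depend on the state. On bounded intervals it may even be so large that the limit is not a perturbation of gradient flow. A single coupling works for all losses, schedules and initial values at once. The main step is a strong approximation of a random walk \emph{and its iterated sums} along many permutations simultaneously.
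\end{abstract}

\section{Introduction}
Let $z_0,\dots,z_{N-1}$ be an i.i.d.\ sample from a distribution $\nu$ on a standard Borel space. Let $R_z:\R^d\to\R$ be the loss of the data point $z$, and let $\cR=\E R_{z_0}$. Given a maximal learning rate $h$, a schedule $u$ and permutations $(\pi^j)_{j\in\N_0}$ of $\{0,\dots,N-1\}$, SGDo is the recursion
\begin{equation}\label{eq:sgdo}
\chi_{n+1}=\chi_n-hu_{nh}\nabla R_{z_{\pi^j(l)}}(\chi_n),\qquad n=jN+l,\quad 0\le l<N.
\end{equation}
During the first epoch this is one-pass SGD, which is well described by a stochastic differential equation, its stochastic modified equation (SME). Every later epoch replays the noise of the first in another order. \citet{perko25a} therefore suggested the model
\begin{equation}\label{eq:additive}
d\bar Y_t=-u_t\nabla\cR(\bar Y_t)\,dt+\sqrt h\,u_t\Si_*^{1/2}\,d\hat W_t .
\end{equation}
Here $\Si_*$ is a fixed gradient covariance, and the epoched Brownian motion (EBM) $\hat W$ replays one Brownian path of duration $T=Nh$ in shuffled order. He analyzed the long-time behavior of \eqref{eq:additive}, while its link to \eqref{eq:sgdo} remained a heuristic.

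We establish this link, and we do not restrict ourselves to additive or to small noise. Write
\begin{equation}\label{eq:expansion}
\nabla R_z(x)=\nabla\cR(x)-\ka\sum_{a\in\N}\zeta_a(z)\si_a(x),
\end{equation}
with centered features $\zeta_a$ of the data and a noise level $\ka\in[1,h^{-1/2}]$. Our model is
\begin{equation}\label{eq:rde}
dY_t=-u_t\nabla\cR(Y_t)\,dt+\ka\sqrt h\,u_t\sum_{a\in\N}\si_a(Y_t)\,d\hat W^a_t,\qquad Y_0=\chi_0,
\end{equation}
where $\hat W$ now has the covariance of $\zeta$. The classical scaling is $\ka=1$. For $\ka=h^{-1/2}$ the noise in \eqref{eq:rde} is of order one, as in the scaling used by \citet{lma21} to test diffusion models of SGD.

There are two obstacles. First, one Brownian path has to follow the partial sums of the data in several orders, whereas the construction of \citet{kmt75} is tied to a single order. Second, the state at the start of an epoch depends on all the noise that is about to be used. This rules out the usual martingale estimates. We compare the two \emph{flows} instead, uniformly in the starting point. Flows depend on the iterated sums of the noise, so these have to be coupled too.

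\subsection{Summary of Contributions}
\begin{itemize}
\item We couple SGDo with \eqref{eq:rde} so that the paths are $\ka h\sqrt J$-close, up to logarithms (Theorem \ref{thm:main}). Here $J=1$ for single shuffle and random reshuffling, $J=2$ for their flip-flop versions, and for a general scheme $J$ is the number of distinct orders.
\item We show that the order $\ka h\sqrt J$ cannot be improved (Theorem \ref{thm:lower}).
\item We show that the additive equation \eqref{eq:additive} is accurate to first order, up to logarithms, near a non-degenerate minimum, even when the true noise depends on the state (Corollary \ref{cor:additive}).
\item We prove a strong approximation theorem for a random walk and its iterated sums along $J$ permutations, with relative error $\sqrt{J/N}$ up to logarithms (Theorem \ref{thm:kmt}).
\end{itemize}

\subsection{Related Work}
Diffusion models of one-pass SGD go back to \citet{mandt15} and \citet{lte19}. \citet{gkk24} replaced the diffusion by a stochastic flow with the correct two-point covariance, and \eqref{eq:rde} follows them in this respect. \citet{kw26} give strong Gaussian approximations for SGD with a constant learning rate. EBMs are due to \citet{perko25a}, and \citet[Theorem 7.6.1]{perko25b} obtains them as weak limits of permuted random walks. Most other work on SGDo bounds the optimization error \citep[for example][]{gop21,mkr20,liu26}.

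For one order, partial sums can be coupled with Brownian motion with logarithmic error \citep{kmt75,zaitsev98}. \citet{chatterjee12} treats randomly permuted signs. For iterated sums, \citet{bfh09} prove weak convergence, and \citet{fk24} obtain a strong approximation with some polynomial rate under weak dependence. \citet{davie14} and \citet{fl15} use related couplings in numerical schemes. Controlling partial sums along several permutations is a classical problem in discrepancy theory \citep{bohus90}. Our lower bound adapts the Hadamard matrix argument from that field \citep[see][]{spencer85}.

Our coupling transports mass along an Ornstein--Uhlenbeck interpolation, an idea of \citet{ov00}. Expressing the velocity through exchangeable pairs and Hermite tensors is due to \citet{bonis20}; see also \citet{fk23}. These works, like \citet{emz20}, bound the Euclidean norm of the error. We choose a different velocity field, which also controls quadratic forms. The deterministic estimates in Section \ref{sec:flows} build on the method of \citet{davie08}.

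\section{Rough SMEs driven by epoched Brownian motions}\label{sec:model}
Throughout, $N\ge2$, $h\in(0,1)$ and $T=Nh\ge1$. Smaller learning rates are obtained by taking $u$ small. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\|\cdot\|_{C^k}$ for the largest supremum norm of the derivatives of order $0,\dots,k$.

Fix measurable functions $\zeta_a$ with $\int\zeta_a\,d\nu=0$ and $\sum_a\zeta_a^2\le1$, and weights $w_a>0$ with $\sum_aw_a\le1$. For sequences and arrays put
\[|x|_w=\sum_aw_a|x^a|,\qquad |\mathbf x|_w=\sum_{a,b}w_aw_b|\mathbf x^{ab}|.\]
We use the following assumptions, with constants $L\ge1$ and $\la,r>0$.
\begin{enumerate}[({A}1)]
\item Equation \eqref{eq:expansion} holds with $\|\nabla\cR\|_{C^3}\le L$ and $\|\si_a\|_{C^3}\le Lw_a$.
\item The schedule $u:[0,\infty)\to(0,1]$ is $C^3$, and $|u^{(i)}|\le Lu$ for $i=1,2,3$.
\item There is a point $x^*$ with $\nabla\cR(x^*)=0$ and $|\chi_0-x^*|\le r$, such that $\nabla^2\cR\succeq\la\,\Id$ on the ball $\cB=\{x:|x-x^*|\le2r\}$.
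\end{enumerate}
Assumption (A2) allows constant schedules and $u_t=(1+ct)^{-\beta}$. Assumption (A1) is a smoothness condition. Suppose the data lie in a bounded subset of a Euclidean space and $R$ is smooth in $(z,x)$. After a cutoff in $x$, expand a smooth periodic extension in $z$ in the real Fourier functions $e_a$, ordered by frequency. This gives (A1) with $\zeta_a=(e_a-\int e_a\,d\nu)/(4a)$ and $w_a=1/(2a^2)$, neither of which depends on the loss. Our results are pathwise, so the cutoff is irrelevant until the paths reach it.

\paragraph{Shuffling schemes}
Let $\rho^1,\dots,\rho^K$ be independent uniform permutations, independent of the sample. Let $\cT$ be any set of at most $J$ deterministic permutations. A \emph{plan} is a sequence $(k_j,\tau_j)_{j\in\N_0}$ in $\{1,\dots,K\}\times\cT$. It prescribes the orders $\pi^j=\rho^{k_j}\circ\tau_j$. The main examples are:
\begin{enumerate}[(a)]
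\item single shuffle: $K=J=1$;
\item $K$ epochs of random reshuffling: $J=1$ and $k_j=j+1$ for $j<K$;
\item the flip-flop versions of (a) and (b): $\cT$ consists of the identity and the reversal;
\item an arbitrary deterministic scheme with $J$ distinct orders: $K=1$. The initial shuffle $\rho^1$ does not change the law of the sample.
\end{enumerate}
Other random schemes that are independent of the data reduce to (d) by conditioning.

\paragraph{The driver}
Let $W^1,\dots,W^K$ be $\R^\N$-valued Brownian motions on $[0,T]$ with covariance $\Cov(\zeta(z_0))$ per unit time. They have a common endpoint $W_T$, and their bridges are independent of each other and of $W_T$. Cut $W^k$ into $N$ pieces of duration $h$ and concatenate the pieces in the order $\tau(0),\dots,\tau(N-1)$. The result $W^{k,\tau}$ is again a Brownian motion. If $\tau$ is the reversal, we also reverse each piece, so that $W^{k,\tau}_t=W_T-W^k_{T-t}$. For a plan, define
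\[\hat W_{jT+t}=jW_T+W^{k_j,\tau_j}_t,\qquad t\in[0,T],\ j\in\N_0 .\]
For a deterministic plan this is an EBM in the sense of \citet{perko25a}, apart from its covariance matrix. In cases (a)--(c) it is his EBM of the same name.

\paragraph{The equation}
Let $\alpha=2/5$. For $W=W^{k,\tau}$ let $\mathbb W_{s,t}=\int_s^t(W_v-W_s)\otimes dW_v$ be the It\^o integral, and put
\[\omega_{s,t}(W)=(t-s)^\alpha\big(\|W\|_{\alpha;[s,t]}+\|\mathbb W\|_{2\alpha;[s,t]}^{1/2}\big),\]
with H\"older seminorms taken in $|\cdot|_w$. The H\"older norm of a Brownian rough path has Gaussian tails \citep[Chapter 13]{fv10}. Applying this to each pair of coordinates and summing with the weights gives
\begin{equation}\label{eq:fernique}
\|\omega_{s,t}(W)\|_p\le C\sqrt{p(t-s)},\qquad p\ge2 .
\end{equation}
We solve \eqref{eq:rde} as a rough differential equation, one epoch after the other. In other words, we compose the It\^o flows of the epochs. For constant $\si_a$ this is a Young differential equation. The only fact we need is the following \citep[see][Chapter 8]{lyons98,davie08,fh20}.

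\begin{proposition}[Euler estimate]\label{prop:davie}
Let $(X,\bX)$ be an $\alpha$-H\"older rough path in a Banach space. Suppose $f$, $\nabla f$ and $\nabla^2f$ are bounded and Lipschitz. Then $dy=f(y)\,dX$ has a unique solution for every initial value. If $\omega_{s,t}(X)\le\omega\le1$, then
\[|y_t-y_s|\le C\omega,\qquad |y_t-y_s-f(y_s)(X_t-X_s)-(\nabla f\,f)(y_s)\bX_{s,t}|\le C\omega^3,\]
where $C$ depends only on the bounds for $f$.
\end{proposition}

\section{Main result}
Fix $\delta\in(0,1)$ and set
\[\ell=\log\frac{8NJK}{\delta},\qquad \ep=\ka h\sqrt J\,\ell^7,\qquad \eta=\ka\sqrt{h\ell},\qquad U_t=\int_0^tu_s\,ds .\]
The number $\eta$ measures the size of the noise, and $\ep$ will be the size of the error.

\begin{theorem}\label{thm:main}
There is a coupling of the sample and the shuffles with $W^1,\dots,W^K$, which does not depend on the loss, the schedule, the initial value or the plan, such that the following holds.
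\begin{enumerate}[(a)]
\item Fix a plan and $t_*>0$. There are $c,C>0$ depending only on $L,t_*,\delta$ such that, if $\ep\le c$, then with probability at least $1-\delta$,
\[\sup_{t\le t_*}|\chi_{\fl{t/h}}-Y_t|\le C\ep\]
simultaneously for all losses and schedules satisfying (A1)--(A2) and all initial values.
\item There are $c,C>0$ depending only on $L,\la,r$ such that, if $\ep+\eta\le c$, then with probability at least $1-\delta$,
\[\sup_{t\ge0}|\chi_{\fl{t/h}}-Y_t|\le C\ep\]
simultaneously for all plans and all losses, schedules and initial values satisfying (A1)--(A3). Both paths stay in $\cB$.
\end{enumerate}
\end{theorem}

For $\ka=1$ and the four standard schemes, the error is $h\ell^7$, while the noise is of order $\sqrt h$. If instead $T$ and $\ka^2h$ are held fixed, then for these schemes the law of $Y$ does not depend on $N$. Part (a) then says that SGDo converges to $Y$ at the rate $N^{-1/2}\log^7N$.

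Since the bounds hold simultaneously, the initial value and the schedule may be tuned on the data. In part (b), even the choice among the $JK$ available orders may depend on the data. Part (b) only involves the loss on $\cB$, so it applies to least squares with bounded data.

The next theorem shows that the dependence on $\ka$, $h$ and $J$ is optimal.

\begin{theorem}\label{thm:lower}
Let $d=1$, let $\nu$ be uniform on $\{-1,1\}$, and let $R_z(x)=\cR(x)-\ka zx$ with $|\cR''|\le1$. Let $u\equiv1$, $h=1/N$ and $K=1$. For every power of two $J\le N$ there is a plan with at most $J$ orders such that, under every coupling,
\[\mathbb P\Big(\sup_{t\le J}|\chi_{\fl{t/h}}-Y_t|\ge\frac{\ka h\sqrt J}{128}\Big)\ge\frac34 .\]
\end{theorem}

Thus the error relative to the noise is small for every scheme with $Jh\ell^{14}\ll1$, and it can be of order one when $Jh$ is of order one.

Now let $\bar Y$ solve \eqref{eq:rde} with each $\si_a$ replaced by the constant $\si_a(x^*)$. For a deterministic plan this is, in law, Equation \eqref{eq:additive} with $\Si_*=\Cov(\nabla R_{z_0}(x^*))$.

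\begin{corollary}\label{cor:additive}
In the setting and on the event of Theorem \ref{thm:main}(b), after adjusting $c$ and $C$,
\[|\chi_{\fl{t/h}}-\bar Y_t|\le C\big(\ep+\eta^2+\eta e^{-cU_t}\big),\qquad t\ge0 .\]
\end{corollary}
For $\ka=1$ we have $\eta^2\le\ep$. So, once the initial value is forgotten, the additive model obeys the same error bound as \eqref{eq:rde}.

Theorem \ref{thm:main} rests on a statement about the noise alone. A \emph{dyadic interval} is a set $I=\{i2^q,\dots,(i+1)2^q-1\}\subseteq\{0,\dots,N-1\}$. It occupies the times $[s,t]=[i2^qh,(i+1)2^qh]$. For an order $\pi=\rho^k\circ\tau$ and $W=W^{k,\tau}$ define
\[S_I=\sum_{l\in I}\zeta(z_{\pi(l)}),\quad \bS_I=\sum_{l<l'\text{ in }I}\zeta(z_{\pi(l)})\otimes\zeta(z_{\pi(l')}),\quad G_I=\frac{W_t-W_s}{\sqrt h},\quad \bG_I=\frac{\mathbb W_{s,t}}h .\]

\begin{theorem}\label{thm:kmt}
For every $p\ge2\vee\log N$ there is a coupling such that, for all $k\le K$, all $\tau\in\cT$ and all dyadic intervals $I$,
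\[\big\||S_I-G_I|_w\big\|_p\le Cp^5\sqrt J,\qquad \big\||\bS_I-\bG_I|_w\big\|_p\le Cp^5\sqrt{J|I|}.\]
The constant $C$ is absolute.
\end{theorem}

\paragraph{Comparison with existing results}
\citet[Theorem 7.6.1]{perko25b} proves weak convergence of the permuted random walks to an EBM. Theorem \ref{thm:kmt} gives a nearly optimal rate, includes the iterated sums, and needs no limiting description of the permutations. Theorem \ref{thm:main} passes from the noise to the algorithm. The theorems of \citet{perko25a} concern $\bar Y$, and by Corollary \ref{cor:additive} they now describe SGDo itself down to the stated accuracy.

We do not claim that the powers of the logarithm are optimal. We also assume more smoothness than \citet{perko25a}, and we do not cover orders that are computed freely from the data.

\section{Gaussian coupling of quadratic forms}
In this section and the next, $C$ denotes absolute constants. Vectors, matrices and tensors carry the Euclidean (Hilbert--Schmidt) norm $|\cdot|$. Let $D$ be the unordered sample. Identifying the data space with a Borel subset of $\R$, we take $D\in\R^N$ to be the sorted sample.

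\begin{proposition}\label{prop:coupling}
Let $f_0,\dots,f_{N-1}$ be $\R^m$-valued functions with $\int f_i\,d\nu=0$ and $|f_i|\le\gamma$. Let $S=\sum_if_i(z_i)$, $\Si=\Cov(S)$ and $p\ge2\vee\log N$. The sample can be coupled with $G\sim\mathcal N(0,\Si)$ so that, for all $\theta\in\R^m$ and all symmetric matrices $H$,
\begin{align}
\|\ip\theta{S-G}\|_p&\le Cp^3\gamma|\theta|,\label{eq:lin}\\
\|\ip S{HS}-\ip G{HG}\|_p&\le Cp^4\gamma\,|H(\Si+\gamma^2\Id)^{1/2}|.\label{eq:quad}
\end{align}
If $\sum_if_i\equiv0$, then $G$ can in addition be taken independent of $D$.
\end{proposition}

Inequality \eqref{eq:quad} is the bound one would expect if $S-G$ were independent of $G$. It will control the iterated sums. The independence from $D$ will let us reshuffle without increasing $J$.

\subsection{Preliminaries}
Let $Z$ be standard Gaussian in $\R^m$ with density $\varphi$, and let $\sH_j=(-1)^j(\nabla^j\varphi/\varphi)(Z)$ be the Hermite tensors. For a $k$-tensor $A$, let $A[\sH_{k-1}]\in\R^m$ be the contraction over the last $k-1$ slots. For $1\le j<k$, let $\|A\|_{(j)}$ be the spectral norm of $A$, viewed as a matrix whose rows are indexed by the first $j$ slots.

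\begin{lemma}\label{lem:hermite}
Let $k,p\ge2$, and let $A$ be a $k$-tensor that is symmetric in its last $k-1$ slots. For all vectors $\theta$ and matrices $M$,
\begin{align*}
\|\ip\theta{A[\sH_{k-1}]}\|_p&\le p^{(k-1)/2}\sqrt{k!}\,|\theta|\,\|A\|_{(1)},\\
\|\ip{MZ}{A[\sH_{k-1}]}\|_p&\le
\begin{cases}2p\,|M|\,\|A\|_{(1)}+|\ip AM|,&k=2,\\
p^{k/2}\sqrt{k!}\,|M|\,(\|A\|_{(1)}+\|A\|_{(2)}),&k\ge3.\end{cases}
\end{align*}
\end{lemma}
\begin{proof}
Gaussian hypercontractivity gives $\|\ip{A'}{\sH_j}\|_p\le p^{j/2}\sqrt{j!}\,|A'|$ for every $j$-tensor $A'$. This proves the first bound. The recurrence for Hermite polynomials gives
\[\ip{MZ}{A[\sH_{k-1}]}=\ip{(M^\top\otimes\Id^{\otimes(k-1)})A}{\sH_k}+(k-1)\ip A{M\otimes\sH_{k-2}}.\]
The tensor paired with $\sH_k$ has norm at most $|M|\|A\|_{(1)}$. For $k\ge3$, the contraction of $A$ with $M$ has norm at most $|M|\|A\|_{(2)}$. Finally, $(k-1)\sqrt{(k-2)!}\le\sqrt{k!}$.
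\end{proof}

\begin{lemma}\label{lem:tensors}
Let $y_1,\dots,y_n$ be independent random vectors with $|y_i|\le q$ and $\|\sum_i\E y_iy_i^\top\|_\op\le4\beta^2$. Assume $\beta\ge1$, $p\ge2\vee\log n$ and $pq^2\le1$. Put $\sT_2=\sum_i(y_i^{\otimes2}-\E y_i^{\otimes2})$, and $\sT_k=\sum_iy_i^{\otimes k}$ for $k\ge3$. Then, for all matrices $M$, $k\ge3$ and $1\le j<k$,
\[\big\|\|\sT_2\|_{(1)}\big\|_{2p}\le C\sqrt p\,q\beta,\qquad \|\ip{\sT_2}M\|_p\le C\sqrt p\,q\beta|M|,\qquad \big\|\|\sT_k\|_{(j)}\big\|_{2p}\le Cq^{k-2}\beta^2 .\]
\end{lemma}
\begin{proof}
Let $\Lambda=\|\sum_iy_iy_i^\top\|_\op$. For fixed $y_i$ and independent signs $\epsilon_i$, Rudelson's inequality bounds the $L^{2p}$ norm of $\|\sum_i\epsilon_iy_iy_i^\top\|_\op$ by $C\sqrt{p+\log n}\,q\Lambda^{1/2}$ \citep{rudelson99,oliveira10}. Here we use that the $y_i$ span at most $n$ dimensions. By symmetrization,
\[\big\|\|\sT_2\|_{(1)}\big\|_{2p}\le C\sqrt p\,q\|\Lambda\|_{2p}^{1/2}.\]
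Since $\Lambda\le4\beta^2+\|\sT_2\|_{(1)}$ and $\sqrt p\,q\le\beta$, we get $\|\Lambda\|_{2p}\le C\beta^2$ and the first bound. The second follows from symmetrization, Khintchine's inequality and $\sum_i\ip{y_i}{My_i}^2\le q^2|M|^2\Lambda$.

For the third, let $F_j$ be the matrix with columns $y_i^{\otimes j}$. Since $(y_iy_i^\top)^{\otimes j}\preceq q^{2j-2}\,y_iy_i^\top\otimes\Id$, we have $\|F_j\|_\op^2\le q^{2j-2}\Lambda$. Hence $\|\sT_k\|_{(j)}=\|F_jF_{k-j}^\top\|_\op\le q^{k-2}\Lambda$.
\end{proof}

\subsection{Construction of the coupling}
\begin{proof}[Proof of Proposition \ref{prop:coupling}]
By scaling, assume $\gamma=1/4$. Then $\|\Si\|_\op\le N$. Write $[H]=|H(\Si+\Id)^{1/2}|$. The Rosenthal inequality in Hilbert space \citep[Theorem 4.1]{pinelis94} gives
\begin{equation}\label{eq:HS}
\big\||HS|\big\|_{2p}\le C\big(\sqrt p\,|H\Si^{1/2}|+p\|H\|_\op\big)\le Cp[H].
\end{equation}

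\emph{Step 1: exchangeable pairs.}
Suppose first that $\sum_if_i\equiv0$. Let $\varpi$ be a uniformly random list of $n=\fl{N/2}$ disjoint pairs of indices, independent of the sample. If $(l,l')$ is the $i$-th pair, let
\[\Delta_i=(f_l-f_{l'})(z_{l'})-(f_l-f_{l'})(z_l).\]
This is the change in $S$ when $z_l$ and $z_{l'}$ are swapped. Hence $(D,S,S+\Delta_i)$ and $(D,S+\Delta_i,S)$ have the same law. Averaging over the pair gives $\E[\Delta_i\mid z]=-2S/(N-1)$. So $\E[\sum_i\Delta_i\mid z]=-\mu S$ with $\mu\in[1,2]$. Given $\varpi$, the $\Delta_i$ are independent, $|\Delta_i|\le1$, and
\[\Si_\varpi:=\sum_i\E[\Delta_i\Delta_i^\top\mid\varpi]\preceq4\Si .\]
For general $f_i$, replace $D$ and $\varpi$ by constants, take $n=N$, and let the $\Delta_i$ be the changes in $S$ when one data point is replaced by an independent copy. The same properties hold, with $\mu=1$. In both cases exchangeability gives
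\begin{equation}\label{eq:stein}
\E\ip{g(D,S)}S=\frac1{2\mu}\sum_i\E\ip{g(D,S+\Delta_i)-g(D,S)}{\Delta_i}.
\end{equation}
Taking $g$ linear in $S$ shows that $\E\Si_\varpi=2\mu\Si$. Define
\[A_2=\sum_i\Delta_i^{\otimes2}-\Si_\varpi,\qquad A_k=\sum_i\Delta_i^{\otimes k},\quad k\ge3.\]

\emph{Step 2: interpolation.}
Let $Z$ be independent of everything so far. For $t\in[0,\pi/2]$ put
\[V=\sin^2t\,\Si+p\,\Id,\qquad S_t=\cos t\,S+V^{1/2}Z .\]
Let $F$ be a smooth, compactly supported function of $(D,x)$. We suppress the argument $D$ and write $\bar F(x)=\E_ZF(x+V^{1/2}Z)$. Then
\[\frac d{dt}\E F(S_t)=-\sin t\,\E\ip{\nabla\bar F(\cos t\,S)}S+\sin t\cos t\,\E\ip{\nabla^2\bar F(\cos t\,S)}\Si .\]
Apply \eqref{eq:stein} to the first term and expand in a Taylor series. The series converges absolutely, because the $k$-th derivative of $\bar F$ in a unit direction is at most $\sqrt{k!}\,\|F\|_\infty$. Since $\varpi$ is independent of $(D,S)$, we may replace $\Si$ by $\Si_\varpi/(2\mu)$ in the second term. This gives
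\begin{equation}\label{eq:generator}
\frac d{dt}\E F(S_t)=-\frac{\sin t}{2\mu}\sum_{k\ge2}\frac{\cos^{k-1}t}{(k-1)!}\,\E\ip{\nabla^k\bar F(\cos t\,S)}{A_k}.
\end{equation}

\emph{Step 3: a velocity field.}
For $s\ge0$ let
\[P_s=e^{-sV^{-1}/2},\qquad Q_s=V^{-1/2}P_s,\qquad A_{k,s}=\big(Q_s\otimes(P_sQ_s)^{\otimes(k-1)}\big)A_k .\]
We have $A_k=-\int_0^\infty\frac d{ds}(P_s^2)^{\otimes k}A_k\,ds$ and $\frac d{ds}P_s^2=-Q_s^2$. Using the symmetry of both tensors, and then $k-1$ Gaussian integrations by parts, we obtain
\begin{align*}
\ip{\nabla^k\bar F(x)}{A_k}&=k\int_0^\infty\ip{\nabla^k\bar F(x)}{(Q_s^2\otimes(P_s^2)^{\otimes(k-1)})A_k}\,ds\\
&=k\int_0^\infty\E_Z\ip{\nabla F(x+V^{1/2}Z)}{Q_sA_{k,s}[\sH_{k-1}]}\,ds .
\end{align*}
So \eqref{eq:generator} becomes
\begin{equation}\label{eq:velocity}
\frac d{dt}\E F(S_t)=\E\ip{\nabla F(S_t)}{\xi_t},\qquad
\xi_t=-\frac{\sin t}{2\mu}\sum_{k\ge2}\frac{k\cos^{k-1}t}{(k-1)!}\int_0^\infty Q_sA_{k,s}[\sH_{k-1}]\,ds .
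\end{equation}
The next step shows that the sum and the integral converge absolutely in $L^p$.

\emph{Step 4: bounds on the velocity.}
Let $q_s=\|Q_s\|_\op$. The spectrum of $V$ lies in $[p,p+N]$. Therefore $q_s^2\le\min(1/p,1/s)$, and $q_s^2\le(p+N)^{-1}e^{-s/(p+N)}$ for $s\ge p+N$. It follows that
\[\int_0^\infty q_s^2\,ds\le Cp .\]
Let $\beta^2=\min(\sin^{-2}t,N)$, so that $\|Q_s\Si_\varpi Q_s\|_\op\le4\beta^2$. Conditionally on $\varpi$, apply Lemma \ref{lem:tensors} to $y_i=Q_s\Delta_i$. We have $A_{k,s}=(\Id\otimes P_s^{\otimes(k-1)})\sT_k$ and $\|P_s\|_\op\le1$. So $A_{k,s}$ satisfies the bounds of that lemma with $q=q_s$.

Let $\theta$ be a function of the sample. Apply Lemma \ref{lem:hermite} conditionally on everything but $Z$, and then the Cauchy--Schwarz inequality. Using $pq_s^2\le1$, we get for all $k\ge2$
\[\|\ip\theta{Q_sA_{k,s}[\sH_{k-1}]}\|_p\le C\sqrt{k!}\,p\,q_s^2\beta^2\big\||\theta|\big\|_{2p}.\]
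Next, take $M=Q_sHV^{1/2}$, which satisfies $|M|\le q_s\sqrt p\,[H]$. The same two lemmas give
\[\|\ip{HV^{1/2}Z}{Q_sA_{k,s}[\sH_{k-1}]}\|_p\le C\sqrt{k!}\,p^{3/2}q_s\beta^2|M|\le C\sqrt{k!}\,p^2q_s^2\beta^2[H].\]
Now integrate over $s$ and use $\sum_kk\sqrt{k!}/(k-1)!<\infty$. Taking $\theta$ deterministic, and then $\theta=HS$ together with \eqref{eq:HS}, we find
\begin{equation}\label{eq:velbounds}
\|\ip\theta{\xi_t}\|_p\le Cp^2\beta^2\sin t\,|\theta|,\qquad \|\ip{HS_t}{\xi_t}\|_p\le Cp^3\beta^2\sin t\,[H].
\end{equation}
Note that $\beta^2\sin t\le\min(1/\sin t,\sqrt N)$, and hence $\int_0^{\pi/2}\beta^2\sin t\,dt\le Cp$.

\emph{Step 5: transport.}
Let $v_t(D,S_t)=\E[\xi_t\mid D,S_t]$. By \eqref{eq:velocity}, the laws of $(D,S_t)$ solve the continuity equation with velocity $(0,v_t)$. We use the superposition principle \citep[Theorem 8.2.1]{ags08}: a weakly continuous solution of a continuity equation with square integrable velocity is the family of marginals of a random integral curve. So there is a process $(D,\Gamma_t)$, with the law of $(D,S_t)$ at each time, such that $\dot\Gamma_t=v_t(D,\Gamma_t)$. By the inequalities of Minkowski and Jensen, and by \eqref{eq:velbounds},
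\begin{align*}
\|\ip\theta{\Gamma_{\pi/2}-\Gamma_0}\|_p&\le\int_0^{\pi/2}\|\ip\theta{\xi_t}\|_p\,dt\le Cp^3|\theta|,\\
\|\ip{\Gamma_{\pi/2}}{H\Gamma_{\pi/2}}-\ip{\Gamma_0}{H\Gamma_0}\|_p&\le2\int_0^{\pi/2}\|\ip{HS_t}{\xi_t}\|_p\,dt\le Cp^4[H].
\end{align*}
By gluing we may write $\Gamma_0=S+\sqrt p\,Z'$ and $\Gamma_{\pi/2}=G+\sqrt p\,Z''$. Here $Z',Z''$ are standard Gaussian, $Z'$ is independent of the sample, and $D,G,Z''$ are independent. Removing $Z'$ and $Z''$ changes the linear form by at most $2p|\theta|$ in $L^p$. By \eqref{eq:HS},
\[\ip{\Gamma_0}{H\Gamma_0}-\ip S{HS}-p\operatorname{tr}H=2\sqrt p\,\ip{HS}{Z'}+p\big(\ip{Z'}{HZ'}-\operatorname{tr}H\big)\]
has $L^p$ norm at most $Cp^2[H]$. The same holds at the other endpoint, and the two traces cancel.
\end{proof}

\section{Strong approximation of shuffled random walks}
Let $I_-$ and $I_+$ be the left and right halves of a dyadic interval $I$. Chen's relation states that
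\begin{equation}\label{eq:chen}
\bS_I=\bS_{I_-}+\bS_{I_+}+S_{I_-}\otimes S_{I_+},
\end{equation}
and likewise for $\bG$. For all $p\ge2$, all coordinates $a,b$ and all powers of two $j\le|I|$ we have
\begin{equation}\label{eq:size}
\|S_I^a\|_p\le\sqrt{p|I|},\qquad \Big\|\sum_{I'\subseteq I,\ |I'|=j}\bS^{ab}_{I'}\Big\|_p\le p\sqrt{j|I|},
\end{equation}
where the sum runs over dyadic intervals. This follows from one, respectively two, applications of the martingale inequality $\|\sum_id_i\|_p^2\le p\sum_i\|d_i\|_p^2$ \citep{rio09}. By hypercontractivity, \eqref{eq:size} also holds for $G$ and $\bG$.

\begin{proof}[Proof of Theorem \ref{thm:kmt}]
Choose $m_0$ with $\sum_{a>m_0}w_a\le1/N$. By \eqref{eq:size}, the coordinates beyond $m_0$ contribute at most $Cp$ to either bound. It therefore suffices to bound each coordinate with $a,b\le m_0$. We truncate $\zeta$ accordingly and use Proposition \ref{prop:coupling} with exponent $2p$.

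\emph{Construction.}
Consider one shuffle $\rho=\rho^k$ and $W=W^k$. Put $x_i=\zeta(z_{\rho(i)})$ and $g_i=h^{-1/2}(W_{(i+1)h}-W_{ih})$, and let $\bar x$ and $\bar g$ be their averages. Define vectors indexed by $(\tau,I,a)$ through
\[\tilde S_{\tau,I}=\sum_{l\in I}(x_{\tau(l)}-\bar x),\qquad \tilde G_{\tau,I}=\sum_{l\in I}(g_{\tau(l)}-\bar g).\]
They have the same covariance $\Si$, and $\tilde G$ is a function of the bridge of $W$. Moreover, $\tilde S=\sum_if_i(z_{\rho(i)})$ with
\[f_i(z)=\Big(\big(1_{\tau(I)}(i)-|I|/N\big)\zeta(z)\Big)_{\tau,I},\qquad \sum_if_i\equiv0,\qquad |f_i|^2\le\gamma^2:=J(\log_2N+3).\]
Couple $\tilde S$ with $\tilde G$ by Proposition \ref{prop:coupling}, and draw the bridge from its conditional law given $\tilde G$. The bridge is then independent of $D$. A second application of the proposition, with $f_i=\zeta$, couples $D$ with the endpoint $W_T$ so that
\begin{equation}\label{eq:means}
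\|\bar x^a-\bar g^a\|_{2p}\le Cp^3/N .
\end{equation}
Now draw $D$. Given $D$, draw $W_T$ and $K$ copies of the pair (shuffled sample, bridge) independently from these conditional laws. The shuffled samples are then conditionally independent uniform orderings of $D$. The bridges are independent of each other and of $W_T$, because their conditional law does not depend on $D$. So both marginals are correct.

\emph{Sums.}
Fix $\tau$ and drop it from the notation. We have $S_I=\tilde S_I+|I|\bar x$ and $G_I=\tilde G_I+|I|\bar g$. So \eqref{eq:lin} and \eqref{eq:means} give $\|S_I^a-G_I^a\|_p\le Cp^3\gamma\le Cp^{7/2}\sqrt J$.

\emph{Iterated sums.}
Let $j$ be the largest power of two with $j\le J$. If $|I|\le j$, then \eqref{eq:size} already gives the claim. Otherwise, \eqref{eq:chen} yields
\[\bS_I^{ab}=\sum_{I'\subseteq I,\ |I'|=j}\bS_{I'}^{ab}+\sum_{I'\subseteq I,\ |I'|>j}S^a_{I'_-}S^b_{I'_+},\]
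and the same formula holds for $\bG$. By \eqref{eq:size}, the first sum has norm at most $p\sqrt{J|I|}$ in both cases. The second sum equals
\begin{equation}\label{eq:split}
\ip{\tilde S}{H\tilde S}+\bar x^b\ip\theta{\tilde S}+\bar x^a\ip{\theta'}{\tilde S}+\bar x^a\bar x^b|\theta|^2,
\end{equation}
where, with sums over the same intervals $I'$,
\[\ip{\tilde S}{H\tilde S}=\sum\tilde S^a_{I'_-}\tilde S^b_{I'_+},\qquad \ip\theta{\tilde S}=\sum\frac{|I'|}2\tilde S^a_{I'_-},\qquad \ip{\theta'}{\tilde S}=\sum\frac{|I'|}2\tilde S^b_{I'_+}.\]

Each coordinate occurs at most once in the quadratic form. Hence $4H^2$ is the projection onto the coordinates that occur. There are at most $2|I|/j$ of them, and their variances add up to at most $|I|\log_2N$. Therefore
\[|H(\Si+\gamma^2\Id)^{1/2}|^2\le|I|\log_2N+\gamma^2|I|/j\le Cp|I|.\]
By \eqref{eq:quad}, the first term of \eqref{eq:split} differs from its Gaussian counterpart by at most $Cp^5\sqrt{J|I|}$ in $L^p$.

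For the other terms, note that $|\theta|=|\theta'|\le|I|$ and $\|\bar x^a\|_{2p}+\|\bar g^a\|_{2p}\le C\sqrt{p/N}$. Also $\ip\theta{\tilde G}=\sum_{l\in I}c_l(g^a_{\tau(l)}-\bar g^a)$ with $0\le c_l\le|I|$, so its variance is at most $|I|^3$. By \eqref{eq:lin} and \eqref{eq:means},
\[\|\bar x^b\ip\theta{\tilde S}-\bar g^b\ip\theta{\tilde G}\|_p\le C\sqrt{\frac pN}\,p^3\gamma|I|+C\frac{p^3}N\sqrt p\,|I|^{3/2}\le Cp^4\sqrt{J|I|}.\]
The third term is treated in the same way. The fourth contributes at most $Cp^{7/2}|I|^2N^{-3/2}\le Cp^{7/2}\sqrt{|I|}$.
\end{proof}

\section{Flows driven by epoched noise}\label{sec:flows}
\subsection{Preliminaries}
From now on we use the coupling of Theorem \ref{thm:kmt} with $p=\ell$. For a dyadic interval $I$, let $s_I=h|I|$ be its duration. Put $\ep_0=\ka h\sqrt J\,\ell^5=\ep/\ell^2$ and
\[X_I=\ka hS_I,\quad \bX_I=(\ka h)^2\bS_I,\quad B_I=\ka hG_I,\quad \bB_I=(\ka h)^2\bG_I,\]
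\[e_I=B_I-X_I,\qquad \mathbf e_I=\bB_I-\bX_I .\]
There are at most $2NJK$ triples $(k,\tau,I)$. We apply Markov's inequality in $L^\ell$ to \eqref{eq:fernique}, \eqref{eq:size} and Theorem \ref{thm:kmt}, and use $\ka^2h\le1$. This gives an event $\Omega_0$ of probability at least $1-\delta/2$ on which, for all triples and with an absolute constant $C$,
\begin{gather}
|X_I|_w+|\bX_I|_w^{1/2}+\ka\sqrt h\,\omega_I(W^{k,\tau})\le C\eta\sqrt{s_I}\le C\sqrt{\ell s_I},\label{eq:E1}\\
|e_I|_w\le C\ep_0,\qquad |\mathbf e_I|_w\le C\ep_0\sqrt{s_I}.\label{eq:E2}
\end{gather}
Here $\omega_I$ refers to the times occupied by $I$. In particular, \eqref{eq:E1} also bounds $|B_I|_w+|\bB_I|_w^{1/2}$.

The rest of this section is deterministic. Place $I$ in some epoch, and let $u_I$ be the value of $u$ at its starting time. Let $\Phi_I$ and $\Psi_I$ be the maps that send the state at the start of $I$ to the state at its end, under \eqref{eq:sgdo} and \eqref{eq:rde} respectively. Define the vector fields
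\[f=-\nabla\cR,\qquad \si x=\sum_ax^a\si_a,\qquad \si^{(2)}\mathbf x=\sum_{a,b}\mathbf x^{ab}(\nabla\si_b)\si_a .\]
Then $\|\si x\|_{C^3}\le L|x|_w$, $\|\si^{(2)}\mathbf x\|_{C^2}\le CL^2|\mathbf x|_w$ and $\nabla(\si y)\,\si x=\si^{(2)}(x\otimes y)$.

We call $I$ \emph{$M$-regular} if $|X_{I'}|_w+|\bX_{I'}|_w^{1/2}\le Ms_{I'}^{2/5}$ for all dyadic $I'\subseteq I$. In the next two lemmas we assume (A1)--(A2), and all constants depend only on $L$ and $M$. Their proofs do not use that the vector fields are gradients.

\subsection{Local estimates}
\begin{lemma}\label{lem:discrete}
There are $s_0\in(0,1]$ and $A>0$ such that every $M$-regular $I$ with $s_I\le s_0$ satisfies
\[\|\Phi_I-\id-\Xi_I\|_{C^1}\le Au_Is_I^{6/5},\qquad\text{where }\ \Xi_I=u_I(s_If+\si X_I)+u_I^2\si^{(2)}\bX_I .\]
In particular, $\|\Phi_I-\id\|_{C^1}\le Cu_Is_I^{2/5}$.
\end{lemma}
\begin{proof}
Let $E_I=\Phi_I-\id-\Xi_I$. It vanishes if $|I|=1$. We proceed by induction on $|I|$. Write $s=s_I$ and $u=u_I$, and use the subscripts $\pm$ for the halves of $I$. By (A2), $u_+=u(1+O(s))$.

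We will arrange that $As_0^{2/5}\le1$. The induction hypothesis then gives
\[\Phi_--\id=u\si X_-+O(s^{4/5})=O(s^{2/5})\]
in $C^1$, with constants that do not depend on $A$. For $\|g\|_{C^1}=O(1)$, Taylor's formula gives
\[\|F\circ(\id+g)-F\|_{C^1}\le C\|F\|_{C^2}\|g\|_{C^1},\qquad \|F\circ(\id+g)-F-(\nabla F)g\|_{C^1}\le C\|F\|_{C^3}\|g\|_{C^1}^2 .\]
Apply the second bound to $\si X_+$ and the first to the other terms of $\Xi_+$. Together with \eqref{eq:chen}, this gives
\[\Xi_-+\Xi_+\circ\Phi_-=\Xi_-+\Xi_++u^2\si^{(2)}(X_-\otimes X_+)+O(us^{6/5})=\Xi_I+O(us^{6/5})\]
in $C^1$. Since $\Phi_I=\Phi_+\circ\Phi_-$, we have $E_I=E_-+E_+\circ\Phi_-+O(us^{6/5})$. Hence
\[\|E_I\|_{C^1}\le\big(2^{-1/5}(1+Cs^{2/5})A+C\big)us^{6/5}.\]
Take $A=10C$, and then $s_0$ so small that $2^{-1/5}(1+Cs_0^{2/5})\le0.9$ and $As_0^{2/5}\le1$.
\end{proof}

Comparing $\Phi_I$ with $\Psi_I$ through the continuity of the It\^o--Lyons map in the $\alpha$-H\"older metric would lose a power of $h$. The next lemma loses only logarithms.

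\begin{lemma}\label{lem:compare}
Suppose $\ep\le c$ for a sufficiently small $c$. On $\Omega_0$, every $M$-regular $I$ with $s_I\le s_0$ satisfies
\[\|\Psi_I-\Phi_I\|_\infty\le Cu_I\ep_0(1+\ell^2s_I).\]
Moreover, $|Y_t-Y_{\fl{t/h}h}|\le C\ep_0$ for all $t$.
\end{lemma}
\begin{proof}
Write
\[\Psi_I=\Phi_I+\Theta_I+F_I,\qquad \Theta_I=u_I\si e_I+u_I^2\si^{(2)}\mathbf e_I .\]
By \eqref{eq:E2}, $\|\Theta_I\|_{C^1}\le Cu_I\ep_0$. It remains to bound $F_I$. We keep the abbreviations of the previous proof.

Let $|I|=1$, and start $Y$ from $x$. The pair $(t,(Y_t-x)/u)$ solves a rough differential equation driven by $(t,\ka\sqrt h\,\hat W_t)$. By (A1)--(A2), its coefficients satisfy the assumptions of Proposition \ref{prop:davie} with bounds depending only on $L$. By \eqref{eq:E1} we may take $\omega=C\ka h\sqrt\ell$. This number satisfies $h\le\omega\le C\ep_0$ and $\omega^2\le C\ell h$. The iterated integrals that involve time are $O(h\omega)$. So the proposition gives the last claim of the lemma, and
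\[\Psi_I=\id+u(hf+\si B_I)+u^2\si^{(2)}\bB_I+O\big(u(h\omega+\omega^3)\big).\]
As $\Phi_I=\id+\Xi_I$, this means that $\|F_I\|_\infty\le Cu\ep_0\ell h$.

Now let $|I|\ge2$. Fix $x$ and put $y=\Phi_-(x)+\Theta_-(x)$. Vector fields without an argument are evaluated at $x$. The map $\Phi_++\Theta_+$ is $(1+Cs^{2/5}+C\ep_0)$-Lipschitz, and $\Psi_I(x)=\Psi_+(y+F_-)$. Therefore
\begin{equation}\label{eq:rec}
|\Psi_I(x)-\Phi_+(y)-\Theta_+(y)|\le\|F_+\|_\infty+(1+Cs^{2/5}+C\ep_0)\|F_-\|_\infty .
\end{equation}
By Lemma \ref{lem:discrete} and \eqref{eq:E1},
\[\Phi_-(x)-x=u\si X_-+O(\ell s),\qquad y-x=u\si B_-+O(\ell s).\]
Both differences are also $O(1)$, so they are $O(\sqrt{\ell s})$. On the segment from $\Phi_-(x)$ to $y$, the same lemma then gives $\nabla\Phi_+=\Id+u\nabla(\si X_+)(x)+O(\ell s)$. Since $\Theta_-=u\si e_-+O(u\ep_0\sqrt s)$, we obtain
\[\Phi_+(y)=\Phi_I(x)+\Theta_-+u^2\si^{(2)}(e_-\otimes X_+)+O(u\ep_0\ell s).\]
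Taylor's formula and \eqref{eq:E2} give
\[\Theta_+(y)=u\si e_++u^2\si^{(2)}\mathbf e_++u^2\si^{(2)}(B_-\otimes e_+)+O(u\ep_0\ell s).\]
Chen's relation for $\bX$ and $\bB$ implies $\mathbf e_I=\mathbf e_-+\mathbf e_++e_-\otimes X_++B_-\otimes e_+$. Hence
\[\Phi_+(y)+\Theta_+(y)=\Phi_I(x)+\Theta_I(x)+O(u\ep_0\ell s).\]

Let $m_q$ be the maximum of $\|F_{I'}\|_\infty/(u_{I'}s_{I'})$ over dyadic $I'\subseteq I$ with $|I'|=2^q$. With \eqref{eq:rec} we have shown that
\[m_0\le C\ep_0\ell,\qquad m_q\le\big(1+C(2^qh)^{2/5}+C\ep_0\big)m_{q-1}+C\ep_0\ell .\]
There are at most $2\ell$ levels, $2^qh\le1$ and $\ep_0\ell\le1$. So the product of the factors in brackets is bounded, and $m_q\le C\ep_0\ell^2$.
\end{proof}

\section{Proof of the main theorem}
We first describe how to cut up time. Let $s_0$ be as in Lemma \ref{lem:discrete}, or any smaller constant. Since $h\le\ep\le c$, we can choose $s_1=2^qh\in(s_0/2,s_0]$. Given $n$, cut $\{0,\dots,n-1\}$ at the ends of the epochs. Split each part, from the left, into dyadic intervals of duration $s_1$, followed by dyadic intervals of strictly decreasing durations. We call these intervals the \emph{blocks}.

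Since $T\ge1$, a time window $[v,v+1)$ meets at most two epochs. So at most $C\ell$ blocks start in it, and these satisfy
\begin{equation}\label{eq:window}
\sum s_I^{2/5}\le C,\qquad \sum\|\Psi_I-\Phi_I\|_\infty\le Cu_v\ep .
\end{equation}
The second bound comes from Lemma \ref{lem:compare}, provided the blocks are $M$-regular. By the last claim of that lemma, it suffices to bound $|\chi_n-Y_{nh}|$.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
By \eqref{eq:size} with $p=20$, and since $\ka^2h\le1$,
\[\mathbb P\big(|X_I|_w+|\bX_I|_w^{1/2}>Ms_I^{2/5}\big)\le CM^{-20}s_I^2 .\]
At most $t_*/s$ dyadic intervals of duration $s$ lie in $[0,t_*]$. Summing over the durations $s\le1$, the total probability is at most $Ct_*M^{-20}$. Choose $M=M(t_*,\delta)$ so that this is at most $\delta/2$. Then, with probability at least $1-\delta$, the event $\Omega_0$ holds and all blocks in $[0,t_*]$ are $M$-regular. This event does not depend on the loss, the schedule or the initial value. On it, every block satisfies
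\[|\Phi_I(x)-\Psi_I(y)|\le(1+Cs_I^{2/5})|x-y|+\|\Psi_I-\Phi_I\|_\infty .\]
Iterating over the blocks and using \eqref{eq:window} gives $|\chi_n-Y_{nh}|\le C\ep$ for $nh\le t_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
We work on $\Omega_0$. Since $\eta\le1$, \eqref{eq:E1} shows that all dyadic intervals of duration at most $1$, in all $JK$ orders, are $M$-regular with an absolute constant $M$. By Lemma \ref{lem:discrete},
\[\|\Phi_I-\id-u_Is_If\|_{C^1}\le C_0u_I\big(s_I^{6/5}+\eta\sqrt{s_I}\big).\]
Decrease $s_0$ so that $Ls_0\le1$ and $C_0s_0^{1/5}\le\la\min(1,r)/2$. The map $\id+u_Is_If$ fixes $x^*$ and is $(1-\la u_Is_I)$-Lipschitz on $\cB$. So $\Phi_I$ is Lipschitz on $\cB$ with constant
\[\Lambda_I=\exp\big(-\la u_Is_I/2+C_0\eta u_I\sqrt{s_I}\big),\]
and for $x\in\cB$,
\begin{equation}\label{eq:ball}
(|\Phi_I(x)-x^*|-r)_+\le\Lambda_I(|x-x^*|-r)_++C_0\eta u_I\sqrt{s_I}.
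\end{equation}

Consider consecutive blocks that cover the times from $v$ to $t$. By (A2) and \eqref{eq:window},
\[\sum u_Is_I\ge e^{-L}(U_t-U_v),\qquad \sum u_I\sqrt{s_I}\le C(1+U_t-U_v).\]
For small $\eta$, the product of their constants $\Lambda_I$ is thus at most $Ce^{-c(U_t-U_v)}$. This has the following consequence. Suppose a non-negative quantity starts at $a_0$ and changes across each block from $a$ to at most $\Lambda_Ia+\gamma_I$. Suppose also that the $\gamma_I$ of the blocks starting in $[v,v+1)$ add up to at most $u_v\gamma(v)$. Then at time $t=nh$ the quantity is at most
\begin{equation}\label{eq:sum}
Ce^{-cU_t}a_0+C\sum_{v\in\N_0,\ v\le t}u_ve^{-c(U_t-U_v)}\gamma(v).
\end{equation}
By comparison with an integral, $\sum_{v\le t}u_ve^{-c(U_t-U_v)}\le C$.

Now argue by induction on $n$, assuming that both paths are in $\cB$ at all earlier steps. From \eqref{eq:ball} and \eqref{eq:sum} we get $|\chi_n-x^*|\le r+C\eta$. From \eqref{eq:window} and \eqref{eq:sum} we get $|\chi_n-Y_{nh}|\le C\ep$. If $\ep+\eta$ is small enough, both points lie in $\cB$, and so does $Y$ during the following step. This closes the induction.
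\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:additive}]
Let $\bar\chi$ and $\bar\Phi_I$ be defined like $\chi$ and $\Phi_I$, with $\si_a(x^*)$ in place of $\si_a$. Theorem \ref{thm:main}(b) applies to these coefficients on the same event, so $|\bar\chi_{\fl{t/h}}-\bar Y_t|\le C\ep$. It remains to compare $\chi$ with $\bar\chi$.

Fix $x\in\cB$ and put $\varrho=|x-x^*|+\eta$. On $\R^d\times\R$ consider the vector fields with vanishing last component and first components
\[\tilde f(y,\vartheta)=\frac{f(x^*+\varrho y)}\varrho,\qquad \tilde\si_a(y,\vartheta)=\frac{\eta\,\si_a(x^*)+\vartheta\,(\si_a(x^*+\varrho y)-\si_a(x^*))}\varrho .\]
Cut them off smoothly outside the ball of radius $3$. Their $C^3$ norms are then at most $C$ and $Cw_a$. Drive the corresponding recursion by $(X/\eta,\bX/\eta^2)$, which is regular by \eqref{eq:E1}, and start it from $y=(x-x^*)/\varrho$. For $\vartheta=\eta$ it is a rescaled copy of the recursion for $\chi$, and for $\vartheta=0$ of the recursion for $\bar\chi$. By Lemma \ref{lem:discrete}, these paths do not reach the cutoff during a block if $s_0$ is small enough. The $C^1$ bound of that lemma gives
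\[|\Phi_I(x^*)-x^*|\le C\eta u_Is_I^{2/5},\qquad |\Phi_I(x)-\bar\Phi_I(x)|\le C\eta\,(|x-x^*|+\eta)\,u_Is_I^{2/5}.\]
The first bound and \eqref{eq:sum} yield $|\chi_n-x^*|\le C(e^{-cU_{nh}}+\eta)$. The second bound and \eqref{eq:sum} then yield
\[|\chi_n-\bar\chi_n|\le C\eta\big((1+U_{nh})e^{-cU_{nh}}+\eta\big).\]
Decreasing $c$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $(H_{ji})_{0\le i,j<J}$ be a Hadamard matrix whose row $0$ consists of ones. Let $A_j=\{i<J:H_{ji}=1\}$. In epoch $j<J$, use a permutation $\tau_j$ that lists $A_j$ first. Put
\[g_i=h^{-1/2}(W^1_{(i+1)h}-W^1_{ih}),\qquad v_i=z_{\rho^1(i)}-g_i,\qquad i<J,\]
and let $\Delta$ be the supremum in the theorem. Subtract \eqref{eq:rde} from \eqref{eq:sgdo} over the first $|A_j|$ steps of epoch $j$. These steps take time at most $1$, and $\cR'$ is $1$-Lipschitz. Hence
\[\ka h\Big|\sum_{i\in A_j}v_i\Big|\le3\Delta .\]
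Since $(Hv)_j=2\sum_{i\in A_j}v_i-\sum_{i\in A_0}v_i$ and $|Hv|=\sqrt J|v|$, it follows that
\[\ka h|v|\le\ka h\max_j|(Hv)_j|\le9\Delta .\]
Under every coupling, $|v_i|\ge\big||g_i|-1\big|$. Also $\mathbb P\big(\big||g_i|-1\big|\le1/10\big)<1/8$. By Markov's inequality, with probability at least $3/4$ at least half of the indices have $|v_i|>1/10$. On this event $\Delta\ge\ka h\sqrt{J/2}/90\ge\ka h\sqrt J/128$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Ambrosio et~al.(2008)]{ags08} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.

\bibitem[Bohus(1990)]{bohus90} G.~Bohus. On the discrepancy of 3 permutations. \emph{Random Structures Algorithms}, 1, 1990.

\bibitem[Bonis(2020)]{bonis20} T.~Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields}, 178, 2020.

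\bibitem[Breuillard et~al.(2009)]{bfh09} E.~Breuillard, P.~Friz, and M.~Huesmann. From random walks to rough paths. \emph{Proc. Amer. Math. Soc.}, 137, 2009.

\bibitem[Chatterjee(2012)]{chatterjee12} S.~Chatterjee. A new approach to strong embeddings. \emph{Probab. Theory Related Fields}, 152, 2012.

\bibitem[Davie(2008)]{davie08} A.~M. Davie. Differential equations driven by rough paths: an approach via discrete approximation. \emph{Appl. Math. Res. Express}, 2008.

\bibitem[Davie(2014)]{davie14} A.~M. Davie. KMT theory applied to approximations of SDE. In \emph{Stochastic Analysis and Applications 2014}. Springer, 2014.

\bibitem[Eldan et~al.(2020)]{emz20} R.~Eldan, D.~Mikulincer, and A.~Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.}, 48, 2020.

\bibitem[Fang and Koike(2023)]{fk23} X.~Fang and Y.~Koike. From $p$-Wasserstein bounds to moderate deviations. \emph{Electron. J. Probab.}, 28, 2023.

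\bibitem[Flint and Lyons(2015)]{fl15} G.~Flint and T.~Lyons. Pathwise approximation of SDEs by coupling piecewise abelian rough paths. arXiv preprint, 2015.

\bibitem[Friz and Hairer(2020)]{fh20} P.~Friz and M.~Hairer. \emph{A Course on Rough Paths}. Springer, 2nd edition, 2020.

\bibitem[Friz and Kifer(2024)]{fk24} P.~Friz and Y.~Kifer. Almost sure diffusion approximation in averaging via rough paths theory. \emph{Electron. J. Probab.}, 29, 2024.

\bibitem[Friz and Victoir(2010)]{fv10} P.~Friz and N.~Victoir. \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.

\bibitem[Gess et~al.(2024)]{gkk24} B.~Gess, S.~Kassing, and V.~Konarovskyi. Stochastic modified flows, mean-field limits and dynamics of stochastic gradient descent. \emph{J. Mach. Learn. Res.}, 25, 2024.

\bibitem[G\"urb\"uzbalaban et~al.(2021)]{gop21} M.~G\"urb\"uzbalaban, A.~Ozdaglar, and P.~A. Parrilo. Why random reshuffling beats stochastic gradient descent. \emph{Math. Program.}, 186, 2021.

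\bibitem[Keslin and Wu(2026)]{kw26} J.~Keslin and W.~B. Wu. Strong Gaussian approximation of constant learning rate SGD: bias and trajectory inference. arXiv:2610.14567, 2026.

\bibitem[Koml\'os et~al.(1975)]{kmt75} J.~Koml\'os, P.~Major, and G.~Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete}, 32, 1975.

\bibitem[Li et~al.(2019)]{lte19} Q.~Li, C.~Tai, and W.~E. Stochastic modified equations and dynamics of stochastic gradient algorithms I: mathematical foundations. \emph{J. Mach. Learn. Res.}, 20, 2019.

\bibitem[Li et~al.(2021)]{lma21} Z.~Li, S.~Malladi, and S.~Arora. On the validity of modeling SGD with stochastic differential equations (SDEs). In \emph{NeurIPS}, 2021.

\bibitem[Liu(2026)]{liu26} Z.~Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.

\bibitem[Lyons(1998)]{lyons98} T.~Lyons. Differential equations driven by rough signals. \emph{Rev. Mat. Iberoamericana}, 14, 1998.

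\bibitem[Mandt et~al.(2015)]{mandt15} S.~Mandt, M.~D. Hoffman, and D.~M. Blei. Continuous-time limit of stochastic gradient descent revisited. In \emph{Workshop on Optimization for Machine Learning}, 2015.

\bibitem[Mishchenko et~al.(2020)]{mkr20} K.~Mishchenko, A.~Khaled, and P.~Richt\'arik. Random reshuffling: simple analysis with vast improvements. In \emph{NeurIPS}, 2020.

\bibitem[Oliveira(2010)]{oliveira10} R.~I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. \emph{Electron. Commun. Probab.}, 15, 2010.

\bibitem[Otto and Villani(2000)]{ov00} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173, 2000.

\bibitem[Perko(2025a)]{perko25a} S.~Perko. Towards continuous-time approximations for stochastic gradient descent without replacement. arXiv preprint, December 2025.

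\bibitem[Perko(2025b)]{perko25b} S.~Perko. Modified equations for stochastic optimization. arXiv:2511.20322, 2025.

\bibitem[Pinelis(1994)]{pinelis94} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994.

\bibitem[Rio(2009)]{rio09} E.~Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.}, 22, 2009.

\bibitem[Rudelson(1999)]{rudelson99} M.~Rudelson. Random vectors in the isotropic position. \emph{J. Funct. Anal.}, 164, 1999.

\bibitem[Spencer(1985)]{spencer85} J.~Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.}, 289, 1985.

\bibitem[Zaitsev(1998)]{zaitsev98} A.~Yu. Zaitsev. Multidimensional version of the results of Koml\'os, Major and Tusn\'ady for vectors with finite exponential moments. \emph{ESAIM Probab. Stat.}, 2, 1998.
\end{thebibliography}

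\end{document}
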